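# Counting Weak Pollution Sources in Large Receptor Models with Skewed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

We determine how weak a source can be and still be counted in an $n\times p$ receptor model with bounded leverages and comparable $n$ and $p$. Suppose the errors are iid with an unknown density satisfying the Csörgő–Révész condition, as lognormal, gamma and all log-concave densities do. Up to a power of $\log n$, the limit is the smallest shift of that density that $n$ observations can detect. Convex programs followed by resampling attain it, however strong the other sources are.

For nonnegative errors with a sharp lower edge, such as gamma or Weibull errors of shape $\alpha<2$, we remove the logarithms. The limit then has exact order $n^{-1/\alpha}$, far below the eigenvalue threshold $n^{-1/2}$. The program behind this result needs no moment conditions. It recovers the signal exactly if the nonnegative errors vanish independently with probability $C\log n/n$.

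For estimating the signal in mean absolute error, the corresponding bounds hold for all large arrays with $\min(n,p)\ge2\log^2(n+p)$.

KEY WORDS: Number of Factors; Hellinger Distance; Nonregular Estimation; Nuclear Norm; Resampling.

# 1. INTRODUCTION

A receptor model writes a table of concentrations as a sum of a few source terms plus error. The first task is to decide how many terms there are. Park, Henry, and Spiegelman (1999) built their NUMFACT statistics to count the factors that stand above the noise. In their simulations, replacing normal errors by skewed ones changed the ranking of the competing methods. They left open whether their estimates are optimal, and how the count should be tied to the size of each factor's effect.

Both questions depend on what the noise level is. The usual answer comes from eigenvalues. Measure a source by its root mean square contribution to an entry of the table. In the standard spiked models with unit error variance, a source separates from the noise eigenvalues when its strength exceeds $(np)^{-1/4}$ (Baik, Ben Arous, and Péché 2005; Benaych-Georges and Nadakuditi 2012). For smooth nonnormal errors, transforming the entries lowers this threshold by a constant that depends on the Fisher information (Perry, Wein, Bandeira, and Moitra 2018; Jung, Chung, and Lee 2021).

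Many skewed distributions have infinite Fisher information. A shift of the exponential distribution is located to within $1/n$ by the smallest of $n$ observations, while the mean locates it only to within $n^{-1/2}$. It is not obvious that this gain survives in a receptor model. The information then lies in the few entries of each row whose errors are nearly zero, and these entries are hidden by the unknown strong sources. Removing those sources by principal components leaves inaccuracies of order $n^{-1/2}$, which blur the edge.

We show that the whole gain survives. The idea is to raise a surface of small nuclear norm from below until it rests on the data. The informative entries are never identified, but they hold the surface in place. When the edge is soft or absent, we let a fraction $\tau$ of the data lie below the surface and choose $\tau$ from the data. The sources are then counted by resampling the rows and columns of the fit.

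Section 2 defines the estimators and Section 3 states the results. Section 4 evaluates them for particular error laws, and Section 5 compares them with earlier work. The proofs are in the Appendix.

# 2. NOTATION AND DEFINITIONS

Let $X$ be the $n\times p$ data matrix, with $n,p\ge2$. Put $m=\min(n,p)$ and $\ell=\log(n+p)$. We write *avg* for an average over indices. For $n\times p$ matrices, set

$$\langle \Theta,\Theta'\rangle=\operatorname{avg}\Theta_{ij}\Theta'_{ij},\qquad \|\Theta\|_1=\operatorname{avg}|\Theta_{ij}|.$$

Let $s_k(\Theta)$ be the $k$th singular value divided by $\sqrt{np}$, and let $\|\Theta\|_*=\sum_k s_k(\Theta)$. Then $\|\Theta\|_1\le\|\Theta\|_*$. Inequalities between matrices and the positive part $\Theta_+$ are entrywise. A scalar added to a matrix is added to every entry.

The model is

$$X=L+R+E,\qquad L=\mathbf 1\mu^\top+AP. \tag{1}$$

Here $\mu$ is a baseline, $A$ contains the source contributions, $P$ contains the source compositions, and $E$ is the error. The matrix $R$ collects minor sources that are not to be counted. Both $L$ and $R$ are nonrandom.

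Let $L^\circ$ be $L$ with its column means subtracted. The *number of sources* is $q=\operatorname{rank}L^\circ$, and the *strength of the weakest source* is $s_q(L^\circ)$. We set $s_0=\infty$. The location of an unknown error law cannot be separated from $L$, so we measure accuracy by

$$\operatorname{err}(\hat L)=\min_{c\in\mathbb R}\|\hat L-L-c\|_1 .$$

For an error density $f$ and $0<z<1$, define

$$H^2(t)=\int\Big(\sqrt{f(x)}-\sqrt{f(x-t)}\Big)^2dx,\qquad \omega(z)=\max\{t\ge0:H^2(t)\le z\}.$$

Thus $\omega(1/m)$ is the size of the shift that $m$ observations can just detect. It is the Hellinger modulus of Donoho and Liu (1991) for a location family.

The estimators use a bound $\kappa\ge1$ on the leverages, stated in A1 below. Put $\epsilon=1/(5\kappa^2)$ and $h=\lceil64\kappa^2\rceil$.

*The floor fit* $\hat L_{\rm fl}$ is any solution of

$$\text{minimize }\ -\operatorname{avg}\Theta_{ij}+\epsilon\|\Theta\|_*\quad\text{subject to }\Theta\le X. \tag{2}$$

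*The quantile fit* $\hat L_\tau$, for $0<\tau<1$, is any minimizer of

$$\beta^{-1}\operatorname{avg}\varphi_\tau(X_{ij}-\Theta_{ij})+\epsilon\|\Theta\|_*, \tag{3}$$

where

$$\varphi_\tau(y)=\tau y_++(1-\tau)(-y)_+,\qquad \sigma^2=\tau(1-\tau),\qquad \beta=K\kappa^2\sigma\sqrt{\ell/m}.$$

The absolute constant $K$ is fixed in Lemma 3.

*The adaptive fit* chooses $\tau$. For integers $k$, let $\tau_k=2^k/(1+2^k)$ and $\sigma_k^2=\tau_k(1-\tau_k)$. Let $k_0$ be the largest integer with $2^{k_0}\le m/\ell^2$. The estimated noise level is

$$\hat\nu=\min_{-k_0\le k<k_0}\frac{\operatorname{avg}(\hat L_{\tau_{k+1}}-\hat L_{\tau_k})}{\sigma_k\sqrt m}.$$

We take $\hat L_{\rm ad}=\hat L_{\tau_k}$ at a minimizing $k$.

*The count* $\hat q(\hat L,\theta)$ is computed from a fit $\hat L$ and a cutoff $\theta$:

1. Subtract the column means from $\hat L$.
2. Draw $h$ rows and $h$ columns independently with replacement. Record the singular values of the resulting submatrix, divided by $h$.
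3. Repeat step 2 an odd number $N$ of times. Count the indices $k$ for which the median $k$th value exceeds $\theta$.

*Remark 1.* Problems (2) and (3) are semidefinite programs, and the adaptive fit uses $O(\log m)$ of them. None of the three fits uses the error law or its scale.

# 3. HYPOTHESES AND RESULTS

We use A1 throughout. Assumptions A2 and A3 are alternatives.

**A1.** The orthogonal projection onto the span of $\mathbf 1$ and the columns of $L$ has diagonal entries at most $\kappa/n$. The projection onto the span of $\mathbf 1$ and the rows of $L$ has diagonal entries at most $\kappa/p$.

**A2.** The errors are iid with distribution function $F$ and density $f$. On an open interval carrying all the mass, $f$ is positive and locally Lipschitz, and $F(1-F)|f'|/f^2\le\gamma$ almost everywhere.

**A3.** There are iid uniform variables $Z_{ij}$ on $(0,1)$ and a nondecreasing function $Q:(0,1)\to[0,\infty]$ such that $0\le E_{ij}\le Q(Z_{ij})$.

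Assumption A1 excludes sources confined to a few samples or species, and it implies $q\le\kappa$. It places no upper bound on any source's strength. Assumption A2 is the condition of Csörgő and Révész (1978). Assumption A3 holds for independent nonnegative errors whose quantile functions are at most $Q$. It continues to hold if those errors are moved toward zero in any way.

The first result limits every method, including one that knows the error law.

**Result 1:** Let the errors be iid with a known density. Let $R=0$ and $\kappa\ge5$, and let $m$ exceed an absolute constant.

a. For every estimator $\hat L$, there is an $L$ satisfying A1 for which

$$\Pr\Big\{\operatorname{err}(\hat L)\ge\tfrac1{24}\,\omega\big(\tfrac1{10m}\big)\Big\}\ge\tfrac17 .$$

b. For every estimator $\hat q$, there is an $L$ satisfying A1, with nonnegative $\mu,A,P$ and $q\in\{2,3\}$, for which

$$s_q(L^\circ)\ge\tfrac13\,\omega\big(\tfrac1{10\sqrt{np}}\big)\qquad\text{and}\qquad\Pr(\hat q\ne q)\ge0.45 .$$

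The second result is an upper bound that needs no knowledge of the error law.

**Result 2:** Assume A1, A2, $R=0$ and $m\ge2\ell^2$. Fix $z\in(0,1)$, and let $m$ exceed a constant depending only on $\kappa$, $\gamma$ and $z$. With probability at least $1-1/m-e^{-N/8}$,

a. $\operatorname{err}(\hat L_{\rm ad})\le\ell^{\,3\gamma+3}\,\omega(z/m)$;

b. $\hat q(\hat L_{\rm ad},\ell\hat\nu)=q$, provided that $s_q(L^\circ)\ge10\,\ell^{\,3\gamma+3}\,\omega(z/m)$.

*Remark 2.* With $z=1/10$, Results 1a and 2a agree up to a power of $\ell$. If $\max(n,p)\le c^2m$ for a fixed $c$, then with $z=1/(10c)$ so do Results 1b and 2b. The agreement holds separately for each density in A2.

For nonnegative errors there is a bound with no logarithmic loss and no smoothness assumption.

**Result 3:** Assume A1 and A3. There is a number $d$, depending only on $\kappa$ and bounded by a polynomial in $\kappa$, with the following property. Suppose $m>d\lceil\ell\rceil$, and put

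$$\bar Q=\sum_{k=1}^{\lceil\ell\rceil}e^{-k}\,Q\Big(\frac{dk}{m}\Big),\qquad \rho=10^4\kappa^2\bar Q+2\|R\|_* .$$

a. With probability at least $1-9/m$, $\ \|\hat L_{\rm fl}-L\|_1\le\rho$.

b. If $\theta>0$ and $16h\rho\le\theta\le s_q(L^\circ)/5$, then $\hat q(\hat L_{\rm fl},\theta)=q$ with probability at least $1-9/m-e^{-N/8}$.

*Remark 3.* Only the lowest quantiles of the errors enter the bound. In particular, suppose $R=0$ and the nonnegative errors vanish independently with probability at least $d\lceil\ell\rceil/m$. Then $\hat L_{\rm fl}=L$ exactly with probability at least $1-9/m$, whatever the sizes of the other errors.

*Remark 4.* Result 3 allows any number of minor sources and charges only their total strength. It also allows an additional error of either sign bounded by $\delta$. To see this, replace $R$ by $R-\delta$ and $Q$ by $Q+2\delta$, which increases $\rho$ by $O(\kappa^2\delta)$.

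# 4. EVALUATION

Results 1 and 3 give the exact order of the limit when the errors have a sharp edge.

**Result 4:** Fix $\kappa\ge5$, assume A1, and let $R=0$. Let the errors be iid and nonnegative with a fixed density. Suppose that, for some $0<\alpha<2$, some $c_1,c_2>0$ and all small $t$,

$$F(t)\ge c_1t^\alpha,\qquad H^2(t)\le c_2t^\alpha. \tag{4}$$

As $m\to\infty$, the following hold with positive constants $c$ and $C$.

a. If $\ell/m\to0$, then $\|\hat L_{\rm fl}-L\|_1\le Cm^{-1/\alpha}$ with probability tending to one, uniformly in $L$. No estimator has this property with $c$ in place of $C$.

b. Suppose $n/p$ stays bounded away from zero and infinity. With $\theta=Cm^{-1/\alpha}/5$, the count $\hat q(\hat L_{\rm fl},\theta)$ is uniformly consistent over $s_q(L^\circ)\ge Cm^{-1/\alpha}$. No estimator is uniformly consistent over $s_q(L^\circ)\ge cm^{-1/\alpha}$.

Condition (4) is classical for gamma and Weibull laws of shape $\alpha<2$ (Ibragimov and Has'minskii 1981, Chapters V and VI). It holds with $\alpha=1$ for every bounded nonincreasing density on $[0,\infty)$, because then

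$$H^2(t)\le\int|f(x)-f(x-t)|\,dx=2F(t).$$

Assumption A2 holds for the lognormal, gamma, Weibull and Student laws, since the ratio in A2 is continuous and has finite limits at both ends. It holds with $\gamma=1$ for every log-concave law, because $f\circ F^{-1}$ is then concave and nonnegative. Result 2 therefore covers exponential errors blurred by normal measurement error, uniformly in the amount of blur.

Table 1. Strength of the weakest countable source, for fixed $\kappa\ge5$ and $p$ comparable to $n$

| Error law | Order | Bounds proved here agree up to |
|---|---|---|
| Normal, lognormal, Student | $n^{-1/2}$ | logarithms |
| Gamma or Weibull, shape $\alpha<2$ | $n^{-1/\alpha}$ | constants |
| Exponential, uniform, half-normal, half-Cauchy | $n^{-1}$ | constants |

Skewness alone does not change the order. The lognormal errors simulated by Park et al. (1999) have finite Fisher information, so $H^2(t)$ is of order $t^2$, and Result 1 rules out any gain in order. The gain comes from a sharp edge.

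# 5. COMPARISONS WITH OTHER METHODS

### 5.1 Eigenvalue and score methods

El Alaoui and Jordan (2018) studied detection limits in rectangular models with normal errors. Perry et al. (2018) and Jung et al. (2021) transform the entries by the score function before computing eigenvalues. Montanari, Ruan, and Yan (2018) estimate that function from the data. These results concern finite Fisher information and improve the constant in $n^{-1/2}$. Result 4 changes the exponent, and it does so in the presence of arbitrarily strong sources.

### 5.2 Robust and quantile methods

Problem (2) is the convex decomposition of Chandrasekaran, Sanghavi, Parrilo, and Willsky (2011) and Candès, Li, Ma, and Wright (2011), with a sign constraint and a much smaller weight on the errors. For errors with random signs, Ganesh et al. (2010) allow any fixed fraction of clean entries. For symmetric errors, d'Orsi et al. (2021) allow the fraction of nearly clean entries to fall to order $m^{-1/2}$. Remark 3 shows that order $\ell/m$ suffices for errors of one sign. Gillis and Glineur (2010) used approximation from below to obtain sparse nonnegative factorizations.

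Low-rank quantile fits were analyzed by Alquier, Cottet, and Lecué (2019) and by Chen, Dolado, and Gonzalo (2021). They work at fixed levels $\tau$ and obtain square-root rates. Here $\tau$ may approach 0 or 1 almost as fast as $1/m$, and it is chosen from the data.

### 5.3 Nonregular estimation

Fast rates from an edge are well known in regression on a few observed covariates (Smith 1994; Chernozhukov 2005). For a single location parameter, Compton and Valiant (2025) adapt to the Hellinger modulus up to logarithms over mixtures of symmetric log-concave laws with a common center. In (1) both $A$ and $P$ are unknown, and the number of parameters has the same order as the number of informative entries.

Several devices in the proofs are borrowed:

- Grothendieck's inequality is used as in Srebro and Shraibman (2005) and Guédon and Vershynin (2016).
- The separate treatment of large coordinates by expansion follows an idea of Friedman, Kahn, and Szemerédi (1989).
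- Result 1b uses the second moment method in the manner of Mossel, Neeman, and Sly (2015).

# 6. CONCLUSIONS AND OPEN PROBLEMS

For arrays with bounded leverages and comparable sides, and errors satisfying A2, counting sources is as hard as detecting a shift in one row, up to logarithms. Under (4), the two limits agree up to constants.

Several problems remain. When $n$ is much larger than $p$, the bounds for estimation still agree, but those for counting do not. Under (4) they are $(np)^{-1/(2\alpha)}$ and $p^{-1/\alpha}$. We do not know whether the logarithms in Result 2 can be removed, or whether Result 3 holds in root mean square error.

The constants in the proofs are also large. The results give no useful guarantee for tables with about ten variables, such as those analyzed by Park et al. (1999). The estimators have not been tested numerically.

# APPENDIX: PROOFS OF THE RESULTS

Besides elementary tail bounds, we use three standard tools.

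**T1** (Tropp 2012, Theorem 1.6). Let $Y_k$ be independent centered $n_1\times n_2$ matrices of operator norm at most 1. Let $w$ bound the operator norms of $\sum\mathbb E Y_kY_k^\top$ and $\sum\mathbb E Y_k^\top Y_k$. Then

$$\Pr\Big(\big\|\sum Y_k\big\|_{\rm op}\ge x\Big)\le(n_1+n_2)\exp\Big(-\frac{x^2}{2w+2x/3}\Big).$$

**T2** (symmetrization and contraction; Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $\xi$ have independent bounded centered entries, and let $\tilde\xi$ be $\xi$ with independent random signs attached. For a bounded set $\mathcal S$ of matrices and a convex nondecreasing $\Phi\ge0$,

$$\mathbb E\,\Phi\Big(\sup_{\mathcal S}|\langle\xi,\Theta_+\rangle|\Big)\le\mathbb E\,\Phi\Big(4\sup_{\mathcal S}|\langle\tilde\xi,\Theta\rangle|\Big).$$

**T3** (Grothendieck's inequality; see Guédon and Vershynin 2016). Let $\mathcal G$ be the set of matrices $(x_i^\top y_j)$ with $|x_i|,|y_j|\le1$. Then $\sup_{\mathcal G}|\langle\xi,\Theta\rangle|$ is at most twice the maximum of $\langle\xi,\Theta\rangle$ over rank one sign matrices.

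Fix $c_0\in\mathbb R$ and put $L_0=L+c_0$. Let $U$ and $V$ contain the orthonormal singular vectors of $L_0$ belonging to nonzero singular values. Let $u_i$ and $v_j$ be the rows of $\sqrt{n/\kappa}\,U$ and $\sqrt{p/\kappa}\,V$. By A1, these vectors have length at most 1 and dimension at most $\kappa$.

Consider representations

$$\Delta_{ij}=a_i^\top v_j+u_i^\top b_j+x_i^\top y_j, \tag{5}$$

with row sizes $r_i=|a_i|+|x_i|^2$ and column sizes $c_j=|b_j|+|y_j|^2$. Write $\bar r$ and $\bar c$ for their averages. Let $\Psi(\Delta)$ be the infimum of $\bar r+\bar c$ over all such representations. Then

$$\Psi(t\Delta)=|t|\Psi(\Delta),\qquad \|\Delta\|_1\le\Psi(\Delta),\qquad \Psi(\mathbf{11}^\top)\le2.$$

*Lemma 1.* Let $\hat L$ minimize $\mathcal L(\Theta)+\epsilon\|\Theta\|_*$. Suppose that $\mathcal L(L_0+R)$ is finite and that, for all $\Delta$,

$$\mathcal L(L_0+R+\Delta)-\mathcal L(L_0+R)\ge\|\Delta\|_1-\tfrac\epsilon2\Psi(\Delta)-t. \tag{6}$$

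Then $\|\hat L-L_0\|_1\le2t+2\|R\|_*$.

*Proof.* Put $\Delta_\perp=(I-UU^\top)\Delta(I-VV^\top)$, so that

$$\Delta=UU^\top\Delta+(I-UU^\top)\Delta VV^\top+\Delta_\perp .$$

The first term has entries $u_i^\top b_j$ with $b_j=\kappa\operatorname{avg}_i u_i\Delta_{ij}$. Hence $\operatorname{avg}|b_j|\le\kappa\|\Delta\|_1$ and $\|(I-UU^\top)\Delta\|_1\le(1+\kappa)\|\Delta\|_1$. In the same way, the second term has entries $a_i^\top v_j$ with $\operatorname{avg}|a_i|\le\kappa(1+\kappa)\|\Delta\|_1$. The singular value decomposition writes the third as $(x_i^\top y_j)$ with $\operatorname{avg}|x_i|^2=\operatorname{avg}|y_j|^2=\|\Delta_\perp\|_*$. Therefore

$$\Psi(\Delta)\le3\kappa^2\|\Delta\|_1+2\|\Delta_\perp\|_* .$$

The subgradient inequality for the nuclear norm reads

$$\|L_0+\Delta\|_*\ge\|L_0\|_*+\langle\sqrt{np}\,UV^\top,\Delta\rangle+\|\Delta_\perp\|_* .$$

The entries of $\sqrt{np}\,UV^\top$ are $\kappa u_i^\top v_j$, so they are bounded by $\kappa$. It follows that

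$$\|L_0+R+\Delta\|_*-\|L_0+R\|_*\ge\tfrac12\Psi(\Delta)-\tfrac52\kappa^2\|\Delta\|_1-2\|R\|_* .$$

Multiply by $\epsilon$, add (6), and take $\Delta=\hat L-L_0-R$. Optimality gives $0\ge\frac12\|\Delta\|_1-t-2\epsilon\|R\|_*$. The lemma follows because $4\epsilon\le1$ and $\|R\|_1\le\|R\|_*$. ∎

*Lemma 2.* Let $\xi$ have independent centered entries with $|\xi_{ij}|\le1$ and variances at most $\sigma^2$, where $\sigma^2\ge\ell/m$. There is an absolute constant $C_0\ge1$ such that, with probability at least $1-(n+p)^{-2}$,

$$|\langle\xi,\Delta_+\rangle|\le C_0\sigma\sqrt{\ell/m}\;\Psi(\Delta)\quad\text{for all }\Delta .$$

*Proof.* By (5), $\sup_{\Psi\le1}|\langle\tilde\xi,\Delta\rangle|$ is at most

$$W=\max\Big\{\max_i|\operatorname{avg}_j\tilde\xi_{ij}v_j|,\ \max_j|\operatorname{avg}_i\tilde\xi_{ij}u_i|,\ s_1(\tilde\xi)\Big\}\le1 .$$

Apply T1 to these $n+p+1$ sums, with $w=p\sigma^2$, $n\sigma^2$ and $\max(n,p)\sigma^2$ respectively. For an absolute $C\ge1$ and $a=C\sigma\sqrt{\ell/m}$, we obtain $\Pr(W>a)\le(n+p)^{-3}$.

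Now use T2 with $\Phi(y)=(y-4a)_+$. By Markov's inequality,

$$\Pr\Big(\sup_{\Psi\le1}|\langle\xi,\Delta_+\rangle|>8a\Big)\le\frac{4(n+p)^{-3}}{4a}\le(n+p)^{-2},$$

since $a\ge\ell/m$. Homogeneity extends the bound to all $\Delta$. ∎

*Lemma 3.* Take $K=40C_0$. Assume A1, let the errors be iid with any quantile function $Q$, and suppose $\beta\le\sigma^2/2$. With probability at least $1-3(n+p)^{-2}$,

$$\|\hat L_\tau-L-Q(\tau)\|_1\le4\{Q(\tau+\beta)-Q(\tau-\beta)\}+2\|R\|_* .$$

*Proof.* Take $c_0=Q(\tau)$ and write $E_{ij}=Q(Z_{ij})$ with $Z_{ij}$ uniform. Let $I^0$, $I^+$ and $I^-$ be the indicator matrices of $Z_{ij}\le\tau$, of $\tau<Z_{ij}\le\tau+\beta$, and of $\tau-\beta<Z_{ij}\le\tau$. Put $w^\pm=|Q(\tau\pm\beta)-Q(\tau)|$.

Consider one entry, and let $y=E_{ij}-Q(\tau)$. The increment $\varphi_\tau(y-\delta)-\varphi_\tau(y)$ equals $-\tau\delta+(\delta-y)_+$ if $Z_{ij}>\tau$. It equals $(1-\tau)\delta+(y-\delta)_+$ otherwise. In both cases it is at least

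$$(I^0_{ij}-\tau)\delta+I^+_{ij}(\delta_+-w^+)+I^-_{ij}\{(-\delta)_+-w^-\}. \tag{7}$$

The condition $\beta\le\sigma^2/2$ implies $\sigma^2\ge\ell/m$. So Lemma 2 applies to $I^0-\tau$ and to $I^\pm-\beta$, with $C_0\sigma\sqrt{\ell/m}=\epsilon\beta/8$. Taking $\Delta=\mathbf{11}^\top$ there gives $\operatorname{avg}I^\pm\le2\beta$.

Write $\Delta=\Delta_+-(-\Delta)_+$ in the first term of (7). Four uses of the bound in Lemma 2 show that the average of (7), with $\delta=\Delta_{ij}$, is at least

$$\beta\Big\{\|\Delta\|_1-\tfrac\epsilon2\Psi(\Delta)-2(w^++w^-)\Big\}.$$

This is (6), and Lemma 1 applies. ∎

*Lemma 4.* Assume A2. Let $Q=F^{-1}$ and $g_k=Q(\tau_{k+1})-Q(\tau_k)$. With constants depending only on $\gamma$:

(a) $g_{k\pm1}\ge2^{-\gamma-1}g_k$, and $Q'\asymp g_k/\sigma_k^2$ on $[\tau_{k-2},\tau_{k+2}]$.

(b) $H^2(t)\le C\sum_{k\in\mathbb Z}\sigma_k^2\min(1,t^2/g_k^2)$.

*Proof.* (a) Put $y=\log\{\tau/(1-\tau)\}$, so that $dQ/dy=\tau(1-\tau)Q'(\tau)$. Since $(\log Q')'=-(f'/f^2)\circ Q$, the function $\log(dQ/dy)$ is Lipschitz in $y$ with constant $\gamma+1$. The level $\tau_k$ corresponds to $y=k\log2$. Integrating $dQ/dy$ gives both statements.

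(b) Let $\chi_k$ be the piecewise linear function that equals 1 at $Q(\tau_k)$ and vanishes outside $(Q(\tau_{k-1}),Q(\tau_{k+1}))$. Put $\psi_k=\chi_k\sqrt f$, so that $\sqrt f=\sum_k\psi_k$ almost everywhere.

The support of $\chi_k$ has probability at most $C\sigma_k^2$. On it, (a) and A2 give $|\chi_k'|+|f'|/f\le C/g_k$. Hence

$$\int\psi_k^2\le C\sigma_k^2,\qquad\int(\psi_k')^2\le C\sigma_k^2/g_k^2 .$$

At any $x$, at most four of the differences $\psi_k(x)-\psi_k(x-t)$ are nonzero. Therefore

$$H^2(t)\le4\sum_k\min\Big\{4\int\psi_k^2,\ t^2\int(\psi_k')^2\Big\},$$

which proves (b). ∎

The next lemma removes the logarithms. Lemma 2 cannot do this: when a typical row has a bounded number of small errors, some rows have none.

*Lemma 5.* Let $Z$ and $Q$ be as in A3, and let $0<\eta<1/8$. There is a number $d$, bounded by a polynomial in $\kappa$ and $1/\eta$, with the following property. If $m>d\lceil\ell\rceil$, then with probability at least $1-9/m$, every $\Delta$ with $\Delta_{ij}\le Q(Z_{ij})$ satisfies

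$$\|\Delta_+\|_1\le11\eta\,\Psi(\Delta)+11\bar Q/\eta .$$

*Proof.* We may assume $\bar Q<\infty$. Set $Q(0)=0$, and define in turn

$$\zeta=\frac{\eta^2}4,\qquad\lambda=\eta\zeta,\qquad D_0=\frac{12}\lambda,\qquad d_1=\frac{4D_0+16\kappa\log(3/\eta)}\eta,$$

$$\delta_0=(8d_1)^{-4},\qquad\Lambda=\frac1{\zeta\delta_0},\qquad d=\Big(\frac{32\Lambda}\eta\Big)^2\ge d_1 .$$

*Step 1: a level for each row.* Take an $\eta$-net, with at most $(3/\eta)^\kappa$ points, of the unit ball containing the $v_j$. A *cap* is a set $\{j:w^\top v_j>3\eta\}$, with $w$ in the net, that has at least $\eta p$ elements. Put $D=\lceil D_0p/m\rceil$, which is at most $\eta p$.

Let $T_i$ be the least $t\ge0$ such that every cap contains at least $D$ indices $j$ with $Z_{ij}\le t$. For $d_1\le x\le m$, the expected number of indices in a cap with $Z_{ij}\le x/m$ is at least $\eta xp/m\ge2D$. Chernoff's bound gives

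$$\Pr(T_i>x/m)\le(3/\eta)^\kappa e^{-\eta xp/(8m)}\le e^{-\eta xp/(16m)}. \tag{8}$$

For $x>m$ this holds trivially. In particular, $\Pr(T_i>d_1k/m)\le e^{-4k}$ for $k\ge1$.

The rows are independent. By Chebyshev's inequality, the fraction of rows with $T_i>d_1k/m$ exceeds $e^{-k}$ with probability at most $4e^{-2k}/n$. So, with probability at least $1-1/n$, this happens for no $k\ge1$. Since $e^{-\lceil\ell\rceil}<1/n$, no $T_i$ then exceeds $d_1\lceil\ell\rceil/m$, and

$$\operatorname{avg}_iQ(T_i)\le e\bar Q. \tag{9}$$

*Step 2: expansion.* Say that a set $J$ of columns *covers* row $i$ if at least $D$ indices $j\in J$ have $Z_{ij}\le T_i$. We claim that, with probability at least $1-3/p$,

$$\text{every }J\text{ with }|J|=\delta p\text{ and }\delta\le\delta_0\text{ covers at most }\lambda\delta n\text{ rows}. \tag{10}$$

We use the fact that a binomial variable with mean $a$ is at least $b>0$ with probability at most $(ea/b)^b$.

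Fix a nonempty $J$ and put $x=\delta^{-1/2}$. The choice of $\delta_0$ gives $x\ge d_1$ and $\eta x\ge8D_0\log(1/\delta)$. If row $i$ is covered, then either $T_i>x/m$, or at least $D$ indices in $J$ have $Z_{ij}\le x/m$. By (8), the probability $\pi$ that a row is covered satisfies

$$\pi\le e^{-\eta xp/(16m)}+(e\delta x/D_0)^D\le2\delta^{D_0p/(2m)}.$$

Now $\delta\le\lambda/(2e)$, $D_0\ge8$ and $n\ge m$. So the probability that $J$ covers more than $\lambda\delta n$ rows is at most

$$\Big(\frac{e\pi}{\lambda\delta}\Big)^{\lambda\delta n}\le\big(\delta^{D_0p/(4m)}\big)^{\lambda\delta n}\le\delta^{3|J|}.$$

There are at most $(e/\delta)^s$ sets of size $s=\delta p$. The total failure probability is therefore at most

$$\sum_{1\le s\le p/e}(s/p)^s\le p^{-1}\sum_{s\ge1}se^{1-s}\le3/p.$$

*Step 3: large rows.* Assume (9) and (10). Take a representation (5) of an admissible $\Delta\ne0$, and put $S=\bar r+\bar c$. Call a row or column *large* if its size exceeds $\Lambda S$.

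For a large row, $\bar c\le\zeta r_i$, and so

$$\operatorname{avg}_j|u_i^\top b_j+x_i^\top y_j|\le\bar c+\sqrt{r_i\bar c}\le\eta r_i .$$

Call a large row *exceptional* if $\operatorname{avg}_j(a_i^\top v_j)_+>8\eta r_i$. This average never exceeds $r_i$. Hence the large rows contribute to $\|\Delta_+\|_1$ at most

$$9\eta\bar r+\frac1n\sum_{i\text{ exceptional}}r_i. \tag{11}$$

In an exceptional row, $a_i^\top v_j>4\eta r_i$ for at least $4\eta p$ indices $j$. A net point within $\eta$ of $a_i/r_i$ therefore defines a cap, and $a_i^\top v_j>2\eta r_i$ throughout that cap. The cap contains $D$ indices with $Z_{ij}\le T_i$.

If one of these indices has $c_j\le\zeta r_i$, then

$$Q(T_i)\ge\Delta_{ij}\ge2\eta r_i-c_j-\sqrt{r_ic_j}\ge\eta r_i .$$

By (9), rows of this kind contribute at most $e\bar Q/\eta$ to (11).

Let $\mathcal I$ be the set of remaining exceptional rows. Put $J(s)=\{j:c_j>\zeta s\}$ and $\delta(s)=|J(s)|/p$. Each $i\in\mathcal I$ is covered by $J(s)$ for every $s\le r_i$. For $s\ge\Lambda S$, Markov's inequality gives $\delta(s)\le\delta_0$, so (10) yields

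$$n^{-1}\#\{i\in\mathcal I:r_i>s\}\le\lambda\delta(s).$$

For $s<\Lambda S$ the left side equals its value at $\Lambda S$, and the right side is no smaller than its value there. The inequality thus holds for all $s>0$. Integrating in $s$,

$$n^{-1}\sum_{i\in\mathcal I}r_i\le\lambda\bar c/\zeta=\eta\bar c .$$

Steps 1 to 3 apply equally with rows and columns exchanged. So, with probability at least $1-8/m$, the large rows and columns together contribute at most

$$10\eta S+2e\bar Q/\eta. \tag{12}$$

*Step 4: the remaining entries.* Let $\Theta$ be $\Delta$ with its large rows and columns set to zero, and put $B=\Lambda S$. Each remaining entry is the inner product of

$$(a_i/\sqrt B,\ \sqrt B\,u_i,\ x_i)\qquad\text{and}\qquad(\sqrt B\,v_j,\ b_j/\sqrt B,\ y_j).$$

Both vectors have squared length at most $2B$. Hence $\Theta\in2\Lambda S\,\mathcal G$.

Put $\tau=d/m$, let $I^0$ be the indicator matrix of $Z_{ij}\le\tau$, and let

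$$W=\sup_{\Theta'\in\mathcal G}|\langle I^0-\tau,\Theta'_+\rangle|.$$

By T2, T3 and the sub-Gaussian maximal inequality over at most $2^{n+p}$ sign matrices,

$$\mathbb EW\le8\sqrt{2\log2\,(n+p)\tau/(np)}.$$

Changing one indicator changes $W$ by at most $1/(np)$, so the Efron–Stein inequality gives $\operatorname{Var}W\le\tau/(np)$. By Chebyshev's inequality, with probability at least $1-1/(n+p)$,

$$W\le11\sqrt{(n+p)\tau/(np)}\le16\tau/\sqrt d .$$

Since $\mathbf{11}^\top\in\mathcal G$, this also gives $\operatorname{avg}I^0\le2\tau$. Wherever $I^0_{ij}=1$ we have $(\Theta_{ij})_+\le Q(\tau)$. Thus

$$\|\Theta_+\|_1\le\tau^{-1}\big\{\langle I^0,\Theta_+\rangle+2\Lambda SW\big\}\le2Q(d/m)+\eta S\le2e\bar Q+\eta S .$$

None of the events used depends on $\Delta$ or on its representation. Add (12) and take the infimum over representations. ∎

*Lemma 6.* Assume A1, and fix $\hat L$ with $\operatorname{err}(\hat L)\le\rho$. If $\theta>0$ and $16h\rho\le\theta\le s_q(L^\circ)/5$, then $\hat q(\hat L,\theta)=q$ with resampling probability at least $1-e^{-N/8}$.

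*Proof.* Centering gives $\|\hat L^\circ-L^\circ\|_1\le2\rho$. Consider a resampled submatrix of $\hat L^\circ-L^\circ$. Its operator norm is at most the sum of its absolute entries, and that sum has mean at most $2h^2\rho$. With probability at least $7/8$, the norm divided by $h$ is therefore at most $16h\rho\le\theta$.

Write $L^\circ_{ij}=\tilde u_i^\top\operatorname{diag}(s_1,\dots,s_q)\tilde v_j$, where $\operatorname{avg}\tilde u_i\tilde u_i^\top=\operatorname{avg}\tilde v_j\tilde v_j^\top=I$. By A1, $|\tilde u_i|^2,|\tilde v_j|^2\le\kappa$. Each of the two resampled second moment matrices has mean squared Frobenius distance at most $\kappa^2/h\le1/64$ from $I$. With probability at least $7/8$, both have least eigenvalue at least $1/2$. The submatrix of $L^\circ$ then has rank $q$, and its $q$th singular value is at least $hs_q(L^\circ)/2$.

By Weyl's inequality, with probability at least $3/4$ a draw has exactly $q$ recorded values above $\theta$. By Hoeffding's inequality, a majority of the draws have this property with probability at least $1-e^{-N/8}$. ∎

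*Proof of Result 1.*

(a) By symmetry, assume $n\ge p$. Put $t=\omega(1/(10m))$ and form $\lfloor n/2\rfloor$ disjoint pairs of rows. Independently in each pair, choose one row at random and set all its entries in $L$ equal to $t$. Set all other entries to zero. Then A1 holds with $\kappa=3$.

The two data distributions for a pair have squared Hellinger distance at most $2pH^2(t)\le1/5$. Their total variation distance is thus below $1/2$, and any guess of the chosen row is wrong with probability at least $1/4$. Consequently, at least one eighth of the guesses are wrong with probability at least $1/7$.

Now guess the row with the larger mean in $\hat L$. Each wrong guess contributes at least $t/n$ to $\|\hat L-L-c\|_1$, for every $c$. Since $\lfloor n/2\rfloor\ge n/3$, the claim holds on average over $L$, and hence for some $L$.

(b) Put $t=\omega(1/(10\sqrt{np}))$. For $r=1$ and $r=2$, draw independently $w_i$ uniform on $\{\pm1\}$, $x_i$ uniform on the signed coordinate vectors of $\mathbb R^r$, and $y_j$ uniform on $\{\pm1\}^r$. Set

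$$L_{ij}=\tfrac t2\,(6+w_i+G_{ij}),\qquad G_{ij}=x_i^\top y_j\in\{\pm1\}.$$

The identity

$$6+w_i+G_{ij}=\Big(2-\sum_ky_{jk}\Big)+\Big(4+w_i-\sum_k(x_{ik}+1)\Big)+\sum_k(x_{ik}+1)(y_{jk}+1)$$

gives nonnegative $\mu$, $A$ and $P$ with $r+1$ sources.

As $m\to\infty$, the empirical second moment matrices of $(1,w_i,x_i)$ and $(1,y_j)$ converge to $\operatorname{diag}(1,1,I/r)$ and $I$. So, with probability tending to one at a rate that does not involve $f$, A1 holds with $\kappa=5$, $q=r+1$, and $s_q(L^\circ)\ge t/3$.

Let $f_\pm$ be $f$ shifted by $\pm t/2$, and put $\bar f=(f_++f_-)/2$. Then

$$\lambda:=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le H^2(t)\le\frac1{10\sqrt{np}}.$$

Compare the law of $E+tG/2$ with that of a matrix of iid entries from $\bar f$. If $G'$ is an independent copy of $G$, their chi-square divergence satisfies

$$1+\chi^2=\mathbb E\prod_{i,j}(1+\lambda G_{ij}G'_{ij})\le\mathbb E\exp\Big(\lambda\sum_iW_i\Big),\qquad W_i=\sum_jG_{ij}G'_{ij}.$$

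Each $W_i$ is distributed as a sum of $p$ independent signs. Average over the signs of the $x_i$, and then use convexity. With $Y$ an independent standard normal variable,

$$1+\chi^2\le\mathbb E\,e^{\lambda^2\sum_iW_i^2/2}\le\mathbb E\,e^{n\lambda^2W_1^2/2}=\mathbb E\,e^{\sqrt n\lambda YW_1}\le\mathbb E\,e^{np\lambda^2Y^2/2}\le0.99^{-1/2}.$$

For both values of $r$, the total variation distance to the same iid law is thus below $0.036$. Adding the independent term $t(6+w_i)/2$ cannot increase the distance between the two cases. The two laws of $X$ are therefore within $0.072$ of each other, and the worst error probability is at least $0.464-o(1)$. ∎

*Proof of Result 2.* Constants here depend only on $\kappa$ and $\gamma$. We have $2^{-|k|}/4\le\sigma_k^2\le2^{-|k|}$, so $\sigma_k\sqrt m\ge\ell/2$ for $|k|\le k_0$. Let $\beta_k$ be the value of $\beta$ at $\tau_k$. For large $m$, $\beta_k\le\sigma_k^2/2$, and hence $\tau_k\pm\beta_k\in[\tau_{k-2},\tau_{k+2}]$.

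There are $O(\ell)$ levels. By Lemmas 3 and 4(a), with probability at least $1-1/m$, all of them satisfy

$$\|\hat L_{\tau_k}-L-Q(\tau_k)\|_1\le C\sqrt\ell\,\frac{g_k}{\sigma_k\sqrt m}\le\frac{2Cg_k}{\sqrt\ell}. \tag{13}$$

For large $m$, it follows that $\operatorname{avg}(\hat L_{\tau_{k+1}}-\hat L_{\tau_k})$ lies between $g_k/2$ and $2g_k$. Put

$$\nu=\min_{-k_0\le k<k_0}\frac{g_k}{\sigma_k\sqrt m}.$$

Then $\nu/2\le\hat\nu\le2\nu$, and (13) gives $\operatorname{err}(\hat L_{\rm ad})\le4C\sqrt\ell\,\nu$. For large $m$ this is at most $\ell\nu/(32h)$. Lemma 6 then applies with $\theta=\ell\hat\nu$ whenever $s_q(L^\circ)\ge10\ell\nu$.

It remains to show that $t=\nu\ell^{-3\gamma-2}$ is at most $\omega(z/m)$. We bound the sum in Lemma 4(b). Each of the $O(\ell)$ terms with $-k_0\le k<k_0$ is at most $\ell^{-4}/m$.

For an index $k$ lying $j\ge1$ steps outside this range, the choice of $k_0$ and Lemma 4(a) give

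$$\sigma_k^2\le4\cdot2^{-j}\ell^2/m,\qquad g_k\ge2^{-j(\gamma+1)}\nu\ell/2 .$$

Thus $t/g_k\le2(2^j/\ell^3)^{\gamma+1}$, and these terms sum to at most

$$\frac{C\ell^2}m\sum_{j\ge1}2^{-j}\min(1,2^j/\ell^3)^2\le\frac{C'}{m\ell}.$$

Hence $H^2(t)\le C''/(m\ell)$, which is at most $z/m$ for large $m$. ∎

*Proof of Result 3.* Take $c_0=0$. Let $\mathcal L(\Theta)=-\operatorname{avg}\Theta_{ij}$ if $\Theta\le X$, and $\mathcal L(\Theta)=\infty$ otherwise. Since $E\ge0$, the value $\mathcal L(L+R)$ is finite.

The left side of (6) is infinite unless $\Delta\le E$. When $\Delta\le E$, it equals $\|\Delta\|_1-2\|\Delta_+\|_1$. Lemma 5 with $\eta=\epsilon/44$ therefore gives (6) with $t=22\bar Q/\eta=4840\kappa^2\bar Q$. Lemma 1 proves part a, and Lemma 6 proves part b. ∎

*Proof of Result 4.* Assumption A3 holds with $Q=F^{-1}$. By (4), $Q(\tau)\le(\tau/c_1)^{1/\alpha}$ for small $\tau$. Since $\ell/m\to0$, for large $m$ we have

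$$\bar Q\le\Big(\frac d{c_1m}\Big)^{1/\alpha}\sum_{k\ge1}e^{-k}k^{1/\alpha}.$$

The upper bounds now follow from Result 3. Also by (4), $\omega(z)\ge(z/c_2)^{1/\alpha}$ for small $z$, so the lower bounds follow from Result 1. ∎
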